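# Weighted Lasso with Placebo Distances: Exact Error, Ridge-Type Bounds and Spurious Stability

Claude

*Autonomous unpublished manuscript*

## Abstract

A Lasso that penalizes each ocean location by its distance from a land target has been found to predict well and to select the same nearby locations repeatedly. We ask how much of this would survive if the distances were meaningless. We take any fixed design, Gaussian noise, and random planar distances independent of the data, and we average over those distances.

When the locations have a Gaussian scatter and the coefficients are Gaussian at a scale matched to the penalty, the error covariance is exactly $\sigma^2(X^TX+D)^{-1}$ for an explicit diagonal $D$. This is at most twice that of the Bayes estimator. For every penalty level and every mean vector, weighted Lasso satisfies the risk bound of ridge regression up to a constant, also when the distances of a two-dimensional grid are shuffled. Ordinary Lasso can miss this bound by a factor of order $n$.

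In the matched model, selected locations are closer to the target by an explicit factor. Each is selected again with probability at least $8/27$ after all true coefficients are redrawn. Under Gaussian scatter, a weaker stability bound that depends on the spectrum of the design holds for every mean vector.

## Introduction

Sparse regression is attractive in climate science because the selected covariates can be drawn on a map. He et al. (2019) predict land temperature from sea surface temperature (SST) using a weighted Lasso whose weights are distances to the land target. They report that it predicts slightly better than Lasso, selects locations near the target, and selects the same locations across runs.

It is tempting to read these findings as evidence that the weights encode the right geography. That reading calls for a control. *What does weighted Lasso do when its weights are planar distances unrelated to the covariates they are attached to?* Standard error bounds give little guidance. They assume sparsity and a restricted eigenvalue condition, which is doubtful for strongly correlated fields. The bound of He et al. also degrades to $\sqrt{p/n}$ when relevant covariates receive the largest weights.

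In this paper, we answer the question without any condition on the correlations in the design. The plane plays a special role. The number of locations within distance $t$ grows like $t^2$, and this makes a weighted $\ell_1$ penalty behave like a quadratic one.

The paper makes three contributions, all for Gaussian noise.

1. For Gaussian-scattered locations and Gaussian coefficients matched to the penalty, we compute the full error covariance exactly, for every $n$, $p$ and design.
2. For every penalty level and mean vector, we prove a ridge-type oracle inequality with explicit constants and no logarithms. It covers scattered locations and shuffled grids.
3. For scattered locations, we show that uninformative distances produce local and stable selection in the matched model. We also bound stability from below for an arbitrary mean vector.

**Organization of the paper:** After reviewing related work, we state the results on estimation, prediction and selection. The proofs follow in one section, since they share an integral identity.

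## Related work

Non-asymptotic analyses of Lasso mostly give upper bounds in terms of sparsity or the $\ell_1$ norm (Bickel, Ritov, and Tsybakov 2009; Dalalyan, Hebiri, and Lederer 2017). Sharp risk formulas are known for Gaussian random designs and become exact as the dimensions grow (Bayati and Montanari 2012; Celentano, Montanari, and Wei 2023).

The closest finite-sample results are those of Zhou (2014) and Ewald and Schneider (2020). For fixed weights, they express the law of the estimator through multidimensional Gaussian integrals indexed by supports and signs. We borrow Zhou's use of the optimality conditions as a change of variables. We know of no earlier closed form for the risk of a Lasso estimator on an arbitrary design.

Random penalty weights appear in the randomized Lasso of Meinshausen and Bühlmann (2010), where they are redrawn for each fit. Our weights are drawn once and shared by all fits, as a geography would be.

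Determinantal processes enter our proofs as a tool (Kulesza and Taskar 2012). Their link to ridge leverage scores is well known (Dereziński and Mahoney 2021), and Gautier, Bardenet, and Valko (2017) sample them by a Markov chain built from linear programs. Sampling by leverage scores is a known route to sparse predictors with ridge-type accuracy (El Alaoui and Mahoney 2015). Our weights are drawn without looking at the design.

Our main analytic tool is the multidimensional Boole transformation of Aomoto and Forrester (2000). We give a Fourier proof of the case we need, which also yields the moment identities behind the risk formula. That the plane should be solvable was suggested by the simple face counts of Poisson polytopes with exponent two (Kabluchko 2021).

## Exact Estimation Error for Weighted Lasso

Let $X\in\mathbb R^{n\times p}$ be fixed, with nonzero columns, and let $y=\mu+\epsilon$ with $\epsilon\sim N(0,\sigma^2I)$. For $\lambda>0$, the estimator is

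$$\hat\theta\in\operatorname*{argmin}_{\theta\in\mathbb R^p}\ \frac1{2n}\|y-X\theta\|^2+\lambda\sum_{j=1}^pw_j|\theta_j|. \tag{1}$$

Its support is $\hat S$, and $\|\cdot\|$ is the Euclidean norm.

**Assumptions:** The weights are independent of $(\mu,\epsilon)$ and follow one of two models.

**(S) Scattered locations.** The target is the origin, and $w_j=\|s_j\|$ for independent $s_j\sim N(0,\ell_j^2I_2)$, with $\ell_j>0$. Equal $\ell_j$ give a pure placebo. Unequal $\ell_j$ allow partly informative distances.

**(G) Shuffled grid.** The weights are a uniformly random permutation of fixed distances $d_1\le\dots\le d_p$ satisfying
$$\ell\sqrt{2i/p}\le d_i\le\kappa\ell\sqrt{2i/p}\qquad(1\le i\le p).$$
Here we put $\ell_j=\ell$. For the $p$ points of a square lattice nearest the center of a cell, $\kappa$ is bounded independently of $p$.

Define
$$D=\frac{2n^2\lambda^2}{\sigma^2}\operatorname{diag}(\ell_j^2),\qquad A=XD^{-1/2},\qquad K=A^T(I+AA^T)^{-1}A,\qquad \mathrm{df}=\operatorname{tr}K.$$
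The $K_{jj}\in(0,1)$ are ridge leverage scores, and $\mathrm{df}$ is the degrees of freedom of ridge regression with penalty matrix $D$. Let $\gamma_1\ge\dots\ge\gamma_n$ be the eigenvalues of $AA^T$.

Theorems 1 and 3 use one more assumption.

**(M) Matched coefficients.** $\mu=X\theta^*$, where $\theta^*\sim N(0,\tfrac{\sigma^2}2D^{-1})$ is independent of $\epsilon$.

When all $\ell_j$ equal $\ell$, this is the usual model with i.i.d. $N(0,\nu^2)$ coefficients and the tuning $\lambda=\sigma^2/(2n\ell\nu)$. All expectations include the weights.

**Theorem 1.** *Under (S) and (M), $\hat\theta$ is almost surely unique, $E\,\hat\theta\hat\theta^T=E\,\theta^*\theta^{*T}$, and*
$$E\,(\hat\theta-\theta^*)(\hat\theta-\theta^*)^T=\sigma^2(X^TX+D)^{-1}. \tag{2}$$
*Moreover, $E\|X(\hat\theta-\theta^*)\|^2=\sigma^2\,\mathrm{df}=\sigma^2E|\hat S|$.*

**Remark 1.** The Bayes estimator has error covariance $\sigma^2(X^TX+2D)^{-1}$. Weighted Lasso is therefore within a factor of two of the best possible mean squared error in every direction, and so at every test covariate vector.

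**Remark 2.** Under (S), $D=(n\lambda/\sigma)^2\operatorname{diag}(Ew_j^2)$. In (2), the mean squared distances act as a ridge penalty, although $\hat\theta$ has at most $n$ nonzero entries.

## Prediction Accuracy

We now drop (M). For a deterministic $\mu\in\mathbb R^n$, let
$$B(\mu)=\min_\theta\big\{\|\mu-X\theta\|^2+2\theta^TD\theta\big\}.$$
The standard risk bound for ridge regression with penalty matrix $2D$ is $\sigma^2\mathrm{df}+B(\mu)$.

**Theorem 2.** *Let $X$, $\mu$ and $\lambda>0$ be arbitrary. Under (S),*
$$E\|X\hat\theta-\mu\|^2\le5\sigma^2\mathrm{df}+3B(\mu),\qquad E|\hat S|\le10\,\mathrm{df}+\frac{3B(\mu)}{2\sigma^2}.$$
*Under (G),*
$$E\|X\hat\theta-\mu\|^2\le\kappa\big(20\sigma^2\mathrm{df}+9B(\mu)\big).$$

**Remark 3.** For every design, the risk bounds are optimal up to their constants. Under (M), both $EB(\mu)$ and the Bayes prediction risk equal $\sigma^2\sum_i\gamma_i/(2+\gamma_i)$, which lies between $\sigma^2\mathrm{df}/2$ and $\sigma^2\mathrm{df}$. So no estimator has risk below $\frac14(\sigma^2\mathrm{df}+B(\mu))$ for all $\mu$.

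**Remark 4.** Placebo distances can beat ordinary Lasso by a factor of order $n$, even with normalized columns. The following example adapts the nearly cancelling columns used in Lasso lower bounds (Zhang, Wainwright, and Jordan 2017).

Let $n\ge3$, $\sigma=1$, $\delta=1/(n+2)$ and $\mu=\sqrt n\,e_2$. The columns are $e_3,\dots,e_n$, together with $k=n^2/\delta^2$ copies of each of $\sqrt{1-\delta^2}\,e_1\pm\delta e_2$. Under (S) with equal $\ell_j$, choose $\lambda$ so that $D=nI$. Then $\mathrm{df}\le3$. Coefficients $\pm\sqrt n/(2\delta k)$ on the copies show that $B(\mu)\le1$, so the risk is at most $18$.

Ordinary Lasso separates over the orthogonal blocks. If $n\lambda\le1$, the last $n-2$ coordinates cost at least $(n-2)E(|g|-1)_+^2\ge0.15(n-2)$, where $g\sim N(0,1)$. If $n\lambda>1$, comparison with zero bounds the $\ell_1$ norm on the first block by $(y_1^2+y_2^2)/2$. Hence $E|(X\hat\theta)_2|\le1/2$, and the risk is at least $(\sqrt n-1/2)^2$.

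## Variable Selection

We next describe the map of selection probabilities, which He et al. plot in their Figure 1. Put $\rho_j=\ell_j\sqrt{K_{jj}}$.

**Theorem 3.** *Under (S) and (M), the following hold for every $j$.*

*(a) $P(j\in\hat S)=K_{jj}$, and*
$$\frac{E[w_j^2\mid j\in\hat S]}{Ew_j^2}=\frac32K_{jj}-\frac12\sum_{i=1}^p\frac{K_{ij}^4}{K_{ii}K_{jj}}\ \in\ \Big[K_{jj},\ \frac32K_{jj}\Big].$$

*(b) For $w>0$,*
$$1-\sqrt{\frac2\pi}\,\frac w{\rho_j}\ \le\ P(j\in\hat S\mid w_j=w)\ \le\ K_{jj}+\frac{2\rho_j^2}{w^2}.$$

*(c) Let $\hat S_1,\hat S_2,\dots$ come from runs with the same $X$ and weights but independent draws of $(\theta^*,\epsilon)$. Then, for every $N\ge2$,*
$$P(j\in\hat S_2\mid j\in\hat S_1)\ge\frac8{27},\qquad P\Big(j\in\bigcap_{t=1}^N\hat S_t\,\Big|\,j\in\hat S_1\Big)\ge\frac1{(N+1)(N+2)}.$$

**Remark 5.** Suppose that $p=5881$, as in the SST data, and for illustration that $\mathrm{df}=100$ with equal $\ell_j$ and equal leverages. The root mean square distance of a selected location is then 13% to 16% of that of a typical location. It is selected again with probability above 29%, against a base rate of 1.7%, although the true coefficients of the two runs are independent.

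**Remark 6.** Theorem 3 uses (M) only through the law of $y$. If the $\ell_j$ are equal and $XX^T$ is a multiple of $I$, then for any fixed $\lambda$, varying $\sigma$ makes $\operatorname{Cov}(y)$ any positive multiple of $I$. For such designs the theorem also covers a pure noise response at every $\lambda$.

A weaker form of stability holds without (M).

**Theorem 4.** *Assume (S), with $X$, $\mu$ and $\lambda>0$ arbitrary. Let $\hat S_1,\hat S_2$ come from runs that differ only in having independent noise, and let $s=E|\hat S_1|$. Then*
$$\frac{E|\hat S_1\cap\hat S_2|}s\ \ge\ \frac1{512}\Big(\frac1s\sum_{i>2s}\gamma_i\Big)^2.$$

**Remark 7.** Suppose $\gamma_i=(k/i)^\alpha$ with $k\ge1$ and $\alpha>1$, and that $n\ge100\,\mathrm{df}$. Suppose also that $B(\mu)\le\sigma^2\mathrm{df}$, which includes pure noise. Then $\mathrm{df}$ is of order $k$, and Theorem 2 gives $s\le12\,\mathrm{df}$. The overlap ratio is therefore bounded below by a positive constant depending only on $\alpha$, however large $p$ is.

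## Proofs: Why Planar Distances Are Special

**Normalization.** Put
$$z=\frac{\sqrt2\,y}\sigma,\quad v=\frac{\sqrt2\,\mu}\sigma,\quad\eta=z-v\sim N(0,2I),\quad\beta=\frac{\sqrt2D^{1/2}\theta}\sigma,\quad r_j=\frac{w_j}{\ell_j}.$$
Problem (1) becomes the minimization of $\frac12\|z-A\beta\|^2+R(\beta)$, where $R(\beta)=\sum_jr_j|\beta_j|$. Write $a_j$ for the columns of $A$, and set
$$L=A^TA,\qquad C=I+AA^T,\qquad T=I+C.$$
Then $K=A^TC^{-1}A=I-(I+L)^{-1}$. Under (S), the $r_j^2/2$ are independent standard exponentials. Under (M), $\beta^*\sim N(0,I)$, and $z$ has the $N(0,T)$ density $\varphi_T$.

Let $u=z-A\hat\beta$ and $h=A^Tu$. The optimality conditions are
$$|h_j|\le r_j\ \text{ for all }j,\qquad h_j=r_j\operatorname{sign}\hat\beta_j\ \text{ for }j\in\hat S. \tag{3}$$
They imply that $u$ is the Euclidean projection of $z$ onto $Z=\{x:|a_j^Tx|\le r_j\text{ for all }j\}$.

A minimal linear dependence among the columns with $|h_j|=r_j$ would force one of finitely many nontrivial linear relations among the $r_j$. Under (S) this has probability zero. Those columns are therefore independent, and $\hat\beta$ is unique.

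We use the following published facts.

* If $P(\hat S=S)=\det L_{SS}/\det(I+L)$ for all $S$, then $P(J\subseteq\hat S)=\det K_{JJ}$ (Kulesza and Taskar 2012).
* For fixed weights, $z\mapsto A\hat\beta$ is Lipschitz. Its Jacobian is almost everywhere the orthogonal projection $P_{\hat S}$ onto the span of the selected columns (Tibshirani and Taylor 2012).
* For a centered Gaussian vector, $P(|g_j|\le t_j\text{ for all }j)\ge\prod_jP(|g_j|\le t_j)$ (Šidák 1967).
* For $g\sim N(0,I)$ and closed $F$, $E\operatorname{dist}^2(g,F)\le-2\log P(g\in F)$. This is the transport inequality of Talagrand (1996) applied to the law of $g$ given $g\in F$.
* The order statistics of $p$ independent uniforms satisfy $U_{(i)}\ge i/(2p)$ for all $i$ with probability $1/2$ (Daniels 1945).

### An integral identity

The case $J=\emptyset$ below is the Boole identity of Aomoto and Forrester (2000).

**Lemma 1.** *Let $G$ be positive definite, let $a_1,\dots,a_k\in\mathbb R^n$ be linearly independent, and let $m_j>0$. Define*
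$$\beta_j(u)=\frac{m_j}{a_j^Tu},\qquad\Phi_G(u)=Gu-\sum_{j=1}^k\beta_j(u)a_j,\qquad\beta^J=\prod_{j\in J}\beta_j.$$
*Then $\beta$ is bounded wherever $\Phi_G$ is bounded. For $J\subseteq\{1,\dots,k\}$ and bounded measurable $\phi$ with compact support,*
$$\int\phi(\Phi_G(u))\,\beta^J(u)\,du=\begin{cases}(\det G)^{-1}\int\phi,&J=\emptyset,\\0,&J\ne\emptyset.\end{cases}$$

*Proof.* Assume $k\ge1$, since $k=0$ is trivial. Let $A_0=(a_1,\dots,a_k)$ and $M=A_0^TG^{-1}A_0$. Write $u=G^{-1}A_0M^{-1}h+u_0$, where $h=A_0^Tu$ and $u_0\in\ker A_0^T$. In these linear coordinates, $G^{-1}\Phi_G$ maps $(h,u_0)$ to $(\Psi(h),u_0)$, where
$$\Psi(h)=h-M\beta,\qquad\beta_j=m_j/h_j.$$
By Fubini's theorem, it suffices to show that $\Psi$ pushes $\beta^Jdh$ to Lebesgue measure when $J=\emptyset$, and to zero otherwise.

*Step 1: growth.* The identity $\beta^TM\beta=\sum_jm_j-\beta^T\Psi$ gives, for a constant $c$,
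$$\|\beta\|+\|h\|\le c(1+\|\Psi(h)\|). \tag{4}$$
This proves the boundedness claim. On each open orthant, $M^{-1}\Psi$ is the gradient of the strictly convex function $\frac12h^TM^{-1}h-\sum_jm_j\log|h_j|$, so $\Psi$ is injective there. Its Jacobian is $\det(I+M\operatorname{diag}(m_j/h_j^2))\ge1$. The image of $\beta^Jdh$ therefore has a density $g_J$ with
$$|g_J(\zeta)|\le2^kc^{|J|}(1+\|\zeta\|)^{|J|}.$$

*Step 2: $g_J$ is a polynomial.* Since $t^TMt>0$ for $t\ne0$, the open sets $O_j=\{t:t_j>0,\ (Mt)_j>0\}$ and $-O_j$ cover $\mathbb R^k\setminus\{0\}$.

Fix $t\in O_j$ and nonzero $h_i$ for $i\ne j$. The phase $t^T\Psi(h)$ depends on $h_j$ through $t_jh_j-(Mt)_jm_j/h_j$, which has positive imaginary part when $\operatorname{Im}h_j>0$. So $e^{\mathrm it^T\Psi(h)}$ is bounded and holomorphic in that half-plane. For $\varepsilon>0$, let
$$\chi_\varepsilon(x)=\frac x{(x+\mathrm i\varepsilon)(1-\mathrm i\varepsilon x)^2}.$$
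Both $\chi_\varepsilon(x)$ and $\chi_\varepsilon(x)/x$ are holomorphic and $O((1+|x|)^{-2})$ there. Cauchy's theorem gives
$$\int_{\mathbb R}\chi_\varepsilon(h_j)\,\beta^Je^{\mathrm it^T\Psi(h)}\,dh_j=0.$$

Take $\psi\in C_c^\infty(O_j)$ and set $\phi(\zeta)=\int\psi(t)e^{\mathrm it^T\zeta}dt$. Integrating against $\psi$ yields $\int\chi_\varepsilon(h_j)\beta^J\phi(\Psi(h))\,dh_j=0$. By Step 1, $\beta^J\phi(\Psi)$ is integrable on $\mathbb R^k$. On the real line, $|\chi_\varepsilon|\le1$ and $\chi_\varepsilon\to1$ almost everywhere. Integrating over the other coordinates and letting $\varepsilon\to0$ gives $\int\phi g_J=0$.

Complex conjugation handles $-O_j$. The Fourier transform of the tempered distribution $g_J$ is thus supported at the origin, so $g_J$ is a polynomial.

*Step 3: identification.* Let $U_b=\{h:\|\Psi(h)\|\le b\}$ for $b\ge2$. By (4), $m_j/(2cb)\le|h_j|\le2cb$ on $U_b$. For nonempty $J$,
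$$\int_{\|\zeta\|\le b}|g_J|\le\int_{U_b}|\beta^J|\,dh=O\big(b^{k-|J|}\log^{|J|}b\big)=o(b^k),$$
which forces the polynomial $g_J$ to vanish.

The polynomial $g_\emptyset$ is bounded, hence constant. The difference $\Psi(h)-h$ is bounded where all $|h_j|\ge1$, and the rest of $[-2cb,2cb]^k$ has volume $O(b^{k-1})$. So $U_b$ has the volume of a ball of radius $b$ up to $O(b^{k-1})$, and $g_\emptyset=1$. ∎

### Conditional moments of the estimator

Define $m_j=r_j|\hat\beta_j|$ and $\xi=Cu-A\hat\beta=Tu-z$. Then
$$u=C^{-1}(\xi+A\hat\beta),\qquad h=A^TC^{-1}\xi+K\hat\beta. \tag{5}$$

**Lemma 2.** *Assume (S), and let $z\sim N(0,T)$ be independent of $r$. On $\{\hat S=S\}$, the pair $(u,m_S)$ has density*
$$\det(L_{SS})\,e^{-\sum_{j\in S}m_j}\,\varphi_T(\Phi_C(u)), \tag{6}$$
*where $\Phi_C$ is built from $(a_j,m_j)_{j\in S}$. Consequently:*

*(i) $P(\hat S=S)=\det L_{SS}/\det(I+L)$. Given $\hat S$, the $m_j$ with $j\in\hat S$ are independent standard exponentials. The vector $\xi\sim N(0,T)$ is independent of $(\hat S,m)$.*

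*(ii) $E[\hat\beta\mid\hat S,m,\xi]=0$ and $E[\hat\beta\hat\beta^T\mid\hat S,m,\xi]=\operatorname{diag}(m_j/K_{jj})$.*

*Proof.* We may assume that $A_S$ has independent columns. On the open set where $\beta_ja_j^Tu>0$ for all $j\in S$, consider the map
$$(u,\beta_S)\mapsto(z,r_S)=\big(u+A_S\beta_S,\ (|a_j^Tu|)_{j\in S}\big).$$
It is injective, because $\beta_S$ is the unique solution of the problem restricted to $S$. Its Jacobian has absolute value $\det L_{SS}$.

By (3), $\hat S=S$ exactly when $(z,r_S)$ lies in the image and $r_j\ge|h_j|$ for $j\notin S$. Since $r_j$ has density $re^{-r^2/2}$ and tail $e^{-r^2/2}$, the density of $(u,\beta_S)$ is
$$\det(L_{SS})\,\varphi_T(z)\,e^{-\|A^Tu\|^2/2}\prod_{j\in S}|h_j|.$$
The substitution $m_j=\beta_jh_j$ absorbs the product. Using $T=2I+AA^T$ and $u^Tz=\|u\|^2+\sum_jm_j$, we have
$$\xi^TT^{-1}\xi=u^TTu-2u^Tz+z^TT^{-1}z=\|A^Tu\|^2+z^TT^{-1}z-2\sum_jm_j.$$
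Since $\xi=\Phi_C(u)$, this proves (6). Lemma 1 with $J=\emptyset$ gives (i), because $\det C=\det(I+L)$.

Given $(\hat S,m,\xi)$, the vector $\hat\beta$ is bounded. Lemma 1 with $|J|=1$ and $|J|=2$ shows that $\hat\beta_j$ and $\hat\beta_i\hat\beta_j$, for $i\ne j$, have conditional mean zero. Finally, take the conditional expectation of $m_j=\hat\beta_jh_j$ and use (5). Only $K_{jj}\hat\beta_j^2$ contributes, which proves (ii). ∎

### Proof of Theorem 1

By Lemma 2, $Em_j=P(j\in\hat S)=K_{jj}$. Hence $E\hat\beta\hat\beta^T=I$ and $E\xi\hat\beta^T=0$. From $z=Tu-\xi$ and (5), $Ez\hat\beta^T=TC^{-1}A$. Since $E[\beta^*\mid z,r]=A^TT^{-1}z$, we get $E\beta^*\hat\beta^T=K$. Therefore
$$E(\hat\beta-\beta^*)(\hat\beta-\beta^*)^T=2(I-K)=2(I+L)^{-1}.$$
Undoing the normalization gives (2). Multiplying by $X^TX$ and taking the trace gives the prediction error, and $E|\hat S|=\operatorname{tr}K$. ∎

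### Proof of Theorem 2

Put $q=v^TT^{-1}v=\min_b\{\frac12\|v-Ab\|^2+\|b\|^2\}=B(\mu)/\sigma^2$.

**Basic inequality.** We start from the usual sharp oracle argument (Koltchinskii, Lounici, and Tsybakov 2011). For any $b$, let
$$e=A\hat\beta-v,\qquad\Delta=A(\hat\beta-b),\qquad F(b)=\|v-Ab\|^2+4R(b).$$
By (3), $u^TA(b-\hat\beta)\le R(b)-R(\hat\beta)$. This rearranges to
$$\|e\|^2+\|\Delta\|^2+2R(\hat\beta)\le\|v-Ab\|^2+2R(b)+2\eta^T\Delta. \tag{7}$$
For $t>0$, projecting $\eta$ onto $tZ$ gives
$$\eta^T\Delta\le\operatorname{dist}(\eta,tZ)\|\Delta\|+t\big(R(\hat\beta)+R(b)\big).$$
Add to (7) twice this inequality with $t=1$, or four times it with $t=1/2$. Completing the square gives, respectively,
$$\|e\|^2\le F(b)+\operatorname{dist}^2(\eta,Z),\qquad2\eta^T\Delta\le F(b)+4\operatorname{dist}^2(\eta,Z/2). \tag{8}$$

**Noise term under (S).** The law of $(\eta,Z)$ does not involve $v$, so we may bound this term in model (M). There $u\in Z$ and $\eta-u=A(\hat\beta-\beta^*)$. Applying Theorem 1 to $A$ and to $2A$ gives
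$$E\operatorname{dist}^2(\eta,Z)\le2\,\mathrm{df},\qquad E\operatorname{dist}^2(\eta,Z/2)\le2\sum_i\frac{4\gamma_i}{1+4\gamma_i}\le8\,\mathrm{df}. \tag{9}$$

**Approximation term under (S).** Regard $\hat\beta$ and $u$ as functions of the response. Let $z_0\sim N(0,T)$ be independent of $r$, and choose
$$b=E[\hat\beta(z_0+v)\mid r].$$
Then $v-Ab=\bar u:=E[u(z_0+v)\mid r]$. The projection onto $Z$ is odd, so $E[u(z_0)\mid r]=0$. Like every convex projection, it satisfies
$$\|u(z_0+v)-u(z_0)\|^2\le v^T\big(u(z_0+v)-u(z_0)\big).$$
Jensen's inequality now gives $\|\bar u\|^2\le v^T\bar u$.

Let $P_v$ be the law of $(z_0+v,r)$. Its relative entropy with respect to $P_0$ is $q/2$. The variational inequality for relative entropy gives $E_vf\le q/2+\log E_0e^f$, and Lemma 2 applies under $P_0$.

For $f=v^TT^{-1}\xi$, we have $\log E_0e^f=q/2$. Since $u=T^{-1}(z+\xi)$, it follows that $E\|\bar u\|^2\le E_vv^Tu\le2q$.

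For $f=R(\hat\beta)/2=\sum_jm_j/2$,
$$E_0e^f=E_02^{|\hat S|}=\frac{\det(I+2L)}{\det(I+L)}=\det(I+K)\le e^{\mathrm{df}}.$$
By convexity, $ER(b)\le E_vR(\hat\beta)\le q+2\,\mathrm{df}$. Together,
$$EF(b)\le6q+8\,\mathrm{df}. \tag{10}$$

Equations (8)–(10) give $E\|e\|^2\le6q+10\,\mathrm{df}$, and multiplying by $\sigma^2/2$ proves the first bound. Since $b$ is independent of $\eta$, Gaussian integration by parts gives $E\eta^T\Delta=2E\operatorname{tr}P_{\hat S}=2E|\hat S|$. Thus $4E|\hat S|\le6q+40\,\mathrm{df}$, which is the second bound.

**Approximation term under (G).** Let $r'$ be normalized weights from model (S), and generate the shuffle from their ranks. Apply Daniels' theorem to $U_j=1-e^{-r_j'^2/2}\le r_j'^2/2$. On an event of probability $1/2$, independent of the ranks, $r'_{(i)}\ge\sqrt{i/p}$ for all $i$.

On that event $r_j\le\sqrt2\kappa r_j'$ for all $j$, so $\min F$ for $r$ is at most $\sqrt2\kappa$ times $\min F$ for $r'$. By (10),
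$$E\min_bF(b)\le2\sqrt2\kappa(6q+8\,\mathrm{df})\le\kappa(17q+23\,\mathrm{df}).$$

**Noise term under (G).** Let $V$ be spanned by the eigenvectors of $AA^T$ with $\gamma_i\le3/(2\pi^2)$, and let $a_j'$ be the projection of $a_j$ onto $V$. Apply the inequalities of Talagrand and Šidák within $V$, with $P(|g|>t)\le e^{-t^2/2}$. This gives
$$E[\operatorname{dist}^2(\eta,Z)\mid r]\le2\dim V^\perp-4\sum_{j:\,a_j'\ne0}\log\Big(1-e^{-r_j^2/(4\|a_j'\|^2)}\Big).$$
Under (G), $P(r_j^2/2\le t)\le t$. Hence $E\psi(r_j^2/2)\le\int_0^\infty\psi$ for every nonincreasing $\psi\ge0$. Using $-\int_0^\infty\log(1-e^{-t})\,dt=\pi^2/6$,
$$E\operatorname{dist}^2(\eta,Z)\le\sum_i\min\Big(2,\frac{4\pi^2}3\gamma_i\Big)\le\Big(2+\frac{4\pi^2}3\Big)\mathrm{df}\le16\,\mathrm{df}.$$
Since $\kappa\ge1$, (8) gives $E\|e\|^2\le\kappa(17q+39\,\mathrm{df})$, which proves the third bound. ∎

### Proof of Theorem 3

Let $H_j$ be the inner product of $a_j$ with the residual of the problem that omits covariate $j$. It is independent of $r_j$. By (3) and uniqueness, under (S) and for any mean,
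$$j\in\hat S\iff|H_j|>r_j,\qquad|h_j|=\min(|H_j|,r_j). \tag{11}$$
Write $\psi_j(t)=P(|H_j|>t)=P(j\in\hat S\mid r_j=t)$.

**(a)** The selection probability follows from Lemma 2(i). We have $A^TC^{-1}TC^{-1}A=2K-K^2$. Thus (5) and Lemma 2 give
$$E[h_j^2\mid\hat S]=2K_{jj}-\sum_{i=1}^pK_{ij}^2+\sum_{i\in\hat S}\frac{K_{ij}^2}{K_{ii}}.$$
For $i\ne j$, $P(i\in\hat S\mid j\in\hat S)=K_{ii}-K_{ij}^2/K_{jj}$. Since $r_j=|h_j|$ when $j\in\hat S$,
$$E[r_j^2\mid j\in\hat S]=3K_{jj}-\sum_{i=1}^p\frac{K_{ij}^4}{K_{ii}K_{jj}}.$$
The last sum is at most $\sum_iK_{ij}^2\le K_{jj}$, because $0\preceq K\preceq I$. Dividing by $Er_j^2=2$ proves (a).

**(b)** Monotonicity gives $K_{jj}=E\psi_j(r_j)\ge\psi_j(t)(1-e^{-t^2/2})$. The upper bound follows from $1/(1-e^{-x})\le1+1/x$.

For the lower bound, write $a=a_j$, $\omega=a^TT^{-1}a\le K_{jj}$ and $f(x)=a^TT^{-1}x/\omega$. Then $f(a)=1$. The function
$$\bar\varphi(x)=\varphi_T(x-f(x)a)=\varphi_T(x)e^{\omega f(x)^2/2}$$
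dominates $\varphi_T$ and is invariant under translation along $a$.

Condition on $(\hat S,m)$, and apply Lemma 1 with $G=C+\tau aa^T$ for $\tau>0$. Here $\Phi_G(u)=\Phi_C(u)+\tau(a^Tu)a$ and $\det G=(1+\tau K_{jj})\det C$. Since $f\sim N(0,1/\omega)$ under $\varphi_T$,
$$\det C\int\bar\varphi(\Phi_C(u))\,\mathbf 1\big\{|f(\Phi_C(u))+\tau a^Tu|\le\tau t\big\}\,du=\frac{2\tau t\sqrt{\omega/(2\pi)}}{1+\tau K_{jj}}.$$
Let $\tau\to\infty$. Fatou's lemma and (6) give
$$P(|h_j|<t\mid\hat S,m)\le t/t_0,\qquad t_0=\sqrt{\pi K_{jj}/2}.$$
By (11),
$$P(|H_j|<t)\,e^{-t^2/2}\le P(j\notin\hat S,\ |h_j|<t)\le(1-K_{jj})\,t/t_0.$$
For $t\le t_0$, $e^{t^2/2}(1-K_{jj})\le e^{K_{jj}}(1-K_{jj})\le1$. Hence $P(|H_j|<t)\le t/t_0$ for all $t>0$. Taking limits from the right gives $\psi_j(t)\ge1-t/t_0$, which is the lower bound.

**(c)** The runs are independent given $r$. By Jensen's inequality, $j$ belongs to all $N$ supports with probability at least $E\psi_j(r_j)^N$. By (b), this is at least
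$$t_0^2\int_0^1x(1-x)^N\Big(1-\frac{\pi x^2}4\Big)dx\ge\frac{(\pi/2)(1-3\pi/40)K_{jj}}{(N+1)(N+2)}\ge\frac{K_{jj}}{(N+1)(N+2)}.$$
Here we used that a $\mathrm{Beta}(2,N+1)$ variable has second moment at most $3/10$.

For the sharper bound with two runs, let $Y=r_j^2/2$ and $c=9K_{jj}/2$. By (a), $E[\psi_j(r_j)Y]\le\frac32K_{jj}^2$. The density of $Y$ is at most one, so
$$3K_{jj}^2\le E[\psi_j(r_j)(c-Y)_+]\le\big(E\psi_j(r_j)^2\big)^{1/2}(c^3/3)^{1/2}.$$
Thus $E\psi_j(r_j)^2\ge8K_{jj}/27$. Dividing both bounds by $P(j\in\hat S_1)=K_{jj}$ proves (c). ∎

### Proof of Theorem 4

Let $p_j=P(j\in\hat S_1)$ and $o_j=P(j\in\hat S_1\cap\hat S_2)$. For any $c\ge0$, $E\min(c^2,r_j^2)=2P(r_j<c)$. Hence (11) gives $Eh_j^2=2p_j$.

Let $(H_j',r_j')$ be an independent copy of $(H_j,r_j)$, and put $h_j'=\min(|H_j'|,r_j')$. By Jensen's inequality,
$$o_j\ge P\big(r_j<\min(|H_j|,|H_j'|)\big)=\tfrac12E\min(H_j^2,H_j'^2,r_j^2)\ge\tfrac12E\min(h_j^2,h_j'^2).$$
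If $Q_j$ is the decreasing rearrangement of $|h_j|$ on $(0,1)$, these relations say that $\int Q_j^2=2p_j$ and $\int tQ_j(t)^2dt\le o_j$.

Let $\bar P=EP_{\hat S_1}$, which is positive semidefinite with trace $s$. Gaussian integration by parts gives $E[\eta h_j]=2(I-\bar P)a_j$. So some standard normal variable $g$ satisfies $E[gh_j]=\sqrt2\|(I-\bar P)a_j\|$. The decreasing rearrangement of $|g|$ is at most $\sqrt{2\log(1/t)}$. The rearrangement and Cauchy–Schwarz inequalities give
$$2\|(I-\bar P)a_j\|^2\le\int_0^1\frac{2\log(1/t)}{\sqrt t}\,dt\int_0^1\sqrt t\,Q_j(t)^2dt\le8\sqrt{2p_jo_j}.$$
Summing over $j$ yields $\|(I-\bar P)A\|_F^2\le\big(32\,s\,E|\hat S_1\cap\hat S_2|\big)^{1/2}$.

At most $2s$ eigenvalues of $\bar P$ exceed $1/2$. Thus $(I-\bar P)^2\succeq\Pi/4$ for an orthogonal projection $\Pi$ of corank at most $2s$. It follows that $\|(I-\bar P)A\|_F^2\ge\frac14\sum_{i>2s}\gamma_i$, which proves the theorem. ∎

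## Conclusions

With random planar distances as weights, weighted Lasso behaves like a sparse form of ridge regression on every design. The correspondence is an identity for the error covariance in the matched Gaussian model, and an oracle inequality for every mean vector and penalty level.

In the matched model, meaningless distances produce accurate prediction, nearby selections and repeated selections. These properties alone therefore cannot confirm a geographic prior. This does not imply that the true geography is unhelpful for SST data, which could be assessed by comparison with shuffled distances. Our results average over the weights, and the selection theorems are proved only for scattered locations. Extending them to shuffled grids remains open.
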